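# On the Complexity of Federated Meta-Learning with Strongly Convex Tasks: An Exact Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated model-agnostic meta-learning (MAML) is a central application of federated compositional optimization. With strongly convex tasks it is known to be easy when the adaptation step is small. We determine exactly where the easy regime ends and what the problem costs beyond it.

Consider a fixed even number of devices, each taking $M$ adaptation steps of size $\lambda$. Their training and test losses, which may differ, are $\mu$-strongly convex and $L_1$-smooth with $L_2$-Lipschitz Hessians, where $\mu<L_1<1/\lambda$. Stochastic gradients and Hessians have bounded variance, and the adapted test gradients are bounded by $G$ on the initial sublevel set. Let
$$\rho=\frac{\lambda L_2G}{\mu}\sum_{t=1}^{M}\frac{(1-\lambda\mu)^{t-1}}{(1-\lambda L_1)^{2t}} .$$
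If $\rho<1$, the dimension-free complexity of finding an $\epsilon$-stationary point is $\Theta(\epsilon^{-2})$ queries, and $O(\log(1/\epsilon))$ communication rounds suffice. If $\rho>1$, it is $\Theta(\epsilon^{-4})$ queries and $\Theta(\epsilon^{-2})$ rounds, as for general smooth nonconvex problems. The lower bounds hold in sufficiently high dimension for all randomized algorithms, with messages of any size.

## 1. Introduction

In Federated MAML, $K$ devices look for one initialization that each can adapt to its own task (Finn et al., 2017; Fallah et al., 2020b). Device $k$ has a training loss $\mathcal L^{(k)}$ and a test loss $f^{(k)}$, and the problem is
$$\min_{w\in\mathbb R^d}F(w)=\frac1K\sum_{k=1}^K f^{(k)}\big(g^{(k)}(w)\big),\qquad g^{(k)}=\big(\mathrm{id}-\lambda\nabla\mathcal L^{(k)}\big)^{\circ M}. \tag{1}$$
The inner map $g^{(k)}$ performs $M$ gradient steps.

Gao, Li and Huang (2022) treat the case $M=1$ as a generic federated compositional problem. Assuming Lipschitz gradients and Hessians, bounded variances and bounded gradients, they give guarantees of $O(\epsilon^{-4})$ samples and $O(\epsilon^{-3})$ rounds. Their reduction uses only the regularity constants of the inner map, so it cannot tell whether well-behaved tasks make (1) easier.

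Strongly convex tasks are the natural test. Training without adaptation is then a strongly convex problem, and each summand of (1) satisfies a Polyak–Łojasiewicz inequality whenever $\lambda L_1<1$. Finn et al. (2019) show that one-step MAML is itself strongly convex for small $\lambda$. This leaves a basic question: *How much adaptation can Federated MAML afford before strong convexity of the tasks stops helping, and how much is lost at that point?*

We answer both parts, under Assumptions 3.1–3.3 below.

- **An exact threshold.** For every $M$, the boundary is $\rho=1$. Below it, a minibatch method approaches the global minimum in $O(\log(1/\epsilon))$ rounds with $O(\epsilon^{-2})$ queries per device.
- **Tight bounds above it.** For $\rho>1$ and even $K$, including $K=2$, every randomized algorithm needs $\Omega(\epsilon^{-2})$ rounds and $\Omega(\epsilon^{-4})$ queries in high dimension. For fixed $K$, the same method attains both.
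- **A multiscale hard instance.** We build a chain of length $\epsilon^{-2}$ that is a partial derivative of a function with Lipschitz Hessian, with dimension-free constants. This lets us hide it in a small perturbation of strongly convex losses.

## 2. Related Work

### 2.1. Compositional and Meta-Learning Methods

Nonconvex guarantees for MAML were proved by Fallah et al. (2020a) for one step and by Ji et al. (2022) for several. Federated versions are due to Fallah et al. (2020b), Wang et al. (2021) and Gao et al. (2022). Molybog and Lavaei (2020) study when the MAML landscape is benign.

The closest positive result is Theorem 1 of Finn et al. (2019). For $M=1$, it gives strong convexity when $\lambda\le\min\{1/(2L_1),\mu/(8L_2G)\}$, a condition that implies $\rho\le1/2$. Our Lemma 4.1 sharpens that calculation and is close in spirit to the convexity principle of Polyak (2001). Our main contribution is the converse. We know of no published lower bound for finding stationary points of MAML with strongly convex tasks beyond the classical statistical one.

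### 2.2. Lower Bound Methods

We use four established ideas:

- chains that reveal one coordinate at a time (Carmon et al., 2020);
- hiding the next link behind a rare event (Arjevani et al., 2023);
- random hidden directions (Woodworth and Srebro, 2016);
- assigning odd and even links to different machines (Arjevani and Shamir, 2015).

The closest constructions are the recent lower bounds for stochastic bilevel optimization (Gu et al., 2026; Pan and Yang, 2026; Wu et al., 2026). The last two split a chain into a bounded part, placed in a thin perturbation of the lower-level function, and an extensive remainder. In Pan and Yang (2026), the remainder goes into a nonconvex upper-level function that only needs a Lipschitz gradient. Our class has no such function, since both losses are strongly convex with Lipschitz Hessians. We therefore split the chain at every dyadic scale. The formula that reassembles the pieces is modeled on the extension operators of trace theory (Triebel, 1983).

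## 3. The Phase Transition of Federated MAML

### 3.1. Algorithms

Each loss comes with an infinite sequence of independent samples. A *query* by a device names one of its two losses, a new or previously used sample, and a point. It returns the value, gradient and Hessian of that sample loss.

An *$(R,T)$-algorithm* has $R$ rounds and makes at most $T$ queries in total, whatever answers it receives. A query may depend on a shared random seed, on the device's own earlier answers, and on all answers that any device received in earlier rounds. The output $\hat w$ may depend on the seed and all answers.

The algorithm has *accuracy* $\epsilon$ if $\Pr(\|\nabla F(\hat w)\|\le\epsilon)\ge2/3$ on every admissible instance, in every dimension.

The upper bounds use ordinary minibatch MAML. Below the threshold we let its batches grow geometrically, as in Friedlander and Schmidt (2012).

**Algorithm 1** Minibatch Federated MAML

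**Input:** step size $\eta$, batch sizes $n_0,\dots,n_{R-1}$, and $w^0=0$. In round $t$, each hat denotes an average over $n_t$ fresh samples.

For $t=0,\dots,R-1$:

1. Each device sets $\tilde w_0=w^t$ and $\tilde w_{i+1}=\tilde w_i-\lambda\hat\nabla\mathcal L^{(k)}(\tilde w_i)$ for $i=0,\dots,M-1$.
2. It sets $v_M^{(k)}=\hat\nabla f^{(k)}(\tilde w_M)$ and $v_i^{(k)}=(I-\lambda\hat\nabla^2\mathcal L^{(k)}(\tilde w_i))v_{i+1}^{(k)}$ for $i=M-1,\dots,0$.
3. The server sets $w^{t+1}=w^t-\frac\eta K\sum_kv_0^{(k)}$.

### 3.2. Complexity Bounds

Fix $M\ge1$, $0<\mu<L_1<1/\lambda$, and $L_2,G,\sigma_1,\sigma_2>0$. Matrices and higher derivatives carry the operator norm. Constants may depend on these parameters, but never on $\epsilon$, $K$ or the dimension.

**Assumption 3.1.** (Strong convexity and smoothness) Every $\mathcal L\in\{\mathcal L^{(k)},f^{(k)}\}$ satisfies $\mu I\preceq\nabla^2\mathcal L\preceq L_1I$, and $\nabla^2\mathcal L$ is $L_2$-Lipschitz.

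**Assumption 3.2.** (Bounded variance) Sample losses are twice differentiable. Their gradients and Hessians are unbiased, with mean squared errors at most $\sigma_1^2$ and $\sigma_2^2$. Sample losses need not be convex.

**Assumption 3.3.** (Bounded adapted gradient) If $F(w)\le F(0)$, then $\|\nabla f^{(k)}(g^{(k)}(w))\|\le G$ for all $k$.

A global gradient bound, as in Gao et al. (2022), is incompatible with strong convexity on $\mathbb R^d$. Assumption 3.3 is its local counterpart. Define
$$\Gamma(a,b)=\lambda\sum_{t=1}^M\frac{(1-\lambda b)^{t-1}}{(1-\lambda a)^{2t}},\qquad \rho=\frac{L_2G\,\Gamma(L_1,\mu)}{\mu}. \tag{2}$$

**Theorem 3.4.** *Under Assumptions 3.1–3.3, the following hold for every $K$ and all small $\epsilon$.*

*(a) For every $\rho$, Algorithm 1 reaches accuracy $\epsilon$ with $O(\epsilon^{-2})$ rounds and $O(\epsilon^{-4})$ queries per device.*

*(b) If $\rho<1$, it does so with $O(\log(1/\epsilon))$ rounds and $O(\epsilon^{-2})$ queries per device. With probability at least $2/3$, its output also satisfies $F(\hat w)-\min F=O(\epsilon^2)$.*

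*(c) If $\rho=1$, a variant does so with $O(\epsilon^{-1})$ rounds and $O(\epsilon^{-3}\log(1/\epsilon))$ queries per device.*

**Theorem 3.5.** *Let $K$ be even. There are $c_*,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, every $(R,T)$-algorithm with accuracy $\epsilon$ under Assumptions 3.1–3.3 satisfies the following.*

*(a) For every $\rho$, $T\ge c_*\epsilon^{-2}$.*

*(b) If $\rho>1$, then $R\ge c_*\epsilon^{-2}$ and $T\ge c_*\epsilon^{-4}$. The bound on $R$ holds even for noiseless instances. The hard instances have dimension $O(\epsilon^{-4}\log(KT/\epsilon))$.*

**Corollary 3.6.** *For fixed even $K$, the minimax complexity under Assumptions 3.1–3.3 is as follows.*

| Regime | Queries | Rounds |
|---|---|---|
| $\rho<1$ | $\Theta(\epsilon^{-2})$ | $O(\log(1/\epsilon))$ |
| $\rho=1$ | $O(\epsilon^{-3}\log(1/\epsilon))$ | $O(\epsilon^{-1})$ |
| $\rho>1$ | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-2})$ |

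*In particular, the general nonconvex rates are optimal if and only if $\rho>1$.*

*Remark 3.7.* As $\lambda$ runs over $(0,1/L_1)$, $\rho$ increases from $0$ to $\infty$, so there is a unique critical step size. For $M=1$ it solves $\lambda L_2G=\mu(1-\lambda L_1)^2$. For example, $\mu=L_2=G=1$ and $L_1=2$ give the critical value $1/4$.

*Remark 3.8.* The hard regime requires heterogeneity. If all devices share the same losses, then $\|\nabla F\|^2\ge2\mu(1-\lambda L_1)^{2M}(F-\min F)$ everywhere. The proof of Theorem 3.4(b) then applies for every $\rho$.

### 3.3. Application: A Single Loss per Task

Many analyses of MAML take $f^{(k)}=\mathcal L^{(k)}$. Theorem 3.4 covers this case, and the hard regime survives as well.

**Corollary 3.9.** *If $\rho_=:=L_2G\,\Gamma(\mu,\mu)/\mu>1$, then Theorem 3.5(b) holds for the subclass in which $f^{(k)}=\mathcal L^{(k)}$ for every $k$.*

Since $1\le\rho/\rho_=\le\big(\frac{1-\lambda\mu}{1-\lambda L_1}\big)^{2M}$, this locates the threshold for the subclass up to a factor that tends to $1$ as $L_1\downarrow\mu$. In particular, hardness occurs at condition numbers arbitrarily close to $1$.

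## 4. Proof Sketch

This section gives the construction and derives Theorem 3.5(b) from three lemmas. All remaining proofs are in the Supplementary Materials.

Below the threshold, the curvature of the test losses outweighs the bending of the inner maps.

**Lemma 4.1.** *Under Assumption 3.1, suppose $\max_k\|\nabla f^{(k)}(g^{(k)}(w))\|\le G'$ and*
$$\bar\mu:=\big(\mu-L_2G'\,\Gamma(L_1,\mu)\big)(1-\lambda L_1)^{2M}\ge0 .$$
*Then $F(w')\ge F(w)+\langle\nabla F(w),w'-w\rangle+\frac{\bar\mu}2\|w'-w\|^2$ for all $w'\in\mathbb R^d$.*

Above the threshold, the two effects can cancel exactly on a small disc. There, $F$ is governed by a partial derivative of any small perturbation that we add to the losses.

Write $w=(x,y,z)$ with $y,z\in\mathbb R$, and let $\mathsf R(x,y,z)=(x,-y,-z)$. Take base losses $\mathcal L^0,f^0$, a cutoff $\zeta$, a number $\beta>0$, and functions $W,V$ of $(x,z)$. Half of the devices have type $+$ and half have type $-$, with training and test losses
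$$\begin{aligned}+:&\quad\mathcal L^0-\beta\zeta\,(W+V),&&f^0-\beta\zeta\,(W+V),\\ -:&\quad\big(\mathcal L^0-\beta\zeta\,(W-V)\big)\circ\mathsf R,&&\big(f^0-\beta\zeta\,(W-V)\big)\circ\mathsf R.\end{aligned} \tag{3}$$

**Lemma 4.2.** *Let $\mu<b\le a<L_1$ satisfy $L_2G\,\Gamma(a,b)>b$, and let $C_0\ge1$. There are constants $\bar r,\beta,c\in(0,1]$ and, in every dimension, smooth base losses $\mathcal L^0,f^0$ and a cutoff $\zeta$ with the following properties. The base losses coincide if $a=b$. The cutoff is supported in the unit ball and has dimension-free derivative bounds.*

*Let $s\in(0,1]$, and let $W,V$ be smooth functions that vanish at $z=0$. Suppose that, on the unit ball, $\|\nabla^nW\|\le C_0$ and $\|\nabla^nV\|\le C_0s^{3-n}$ for $0\le n\le3$. Put $h(x)=\partial_zW(x,0)$. Then (3) satisfies Assumptions 3.1 and 3.3. Moreover, $\|\nabla F(w)\|\le cs$ implies $\|w\|\le1$ and*
$$\|\kappa x+\nabla h(x)\|<s\quad\text{for some }\kappa\ge0,\text{ with }\kappa=0\text{ if }\|x\|\le\bar r. \tag{4}$$

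It remains to make $h$ a long chain. The difficulty is that an algorithm can query $W$ at $z\ne0$, where it sees a version of $h$ smoothed at scale $|z|$. No such version may reveal the end of the chain. We achieve this by arranging the links in a tree, with coarser links recording the completion of longer stretches.

**The tree.** Take a complete binary tree of height $J$, with $N=2^J$ leaves. Number its nodes $1,\dots,2N-1$ in post-order: left subtree, right subtree, parent. The leaves are $\ell_1<\dots<\ell_N$, and the root is $2N-1$. Set
$$r_j=2^{j/2},\qquad m_j=2^{-\min\{j,J-j\}/4}\qquad(0\le j\le J).$$
Fix smooth, nonnegative, nondecreasing functions $\phi,\psi,\vartheta$ with compactly supported derivatives, such that:

- $\phi=0$ on $(-\infty,1]$ and $\phi=1$ on $[2,\infty)$;
- $\psi=0$ on $(-\infty,1/2]$ and $\psi'\ge3$ on $[1,2]$;
- $\vartheta'\ge2$ on $[-1,1]$.

For $u\in\mathbb R^{2N-1}$ and a node $i$ of height $j=j(i)$, put
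$$\phi_i=\phi(u_i/r_j),\qquad\psi_i=m_jr_j^2\psi(u_i/r_j),\qquad\vartheta_i=m_jr_j^2\vartheta(u_i/r_j).$$
Write $i',i''$ for the left and right children of $i$, and define recursively
$$E_i=\begin{cases}\vartheta_i,&i\text{ a leaf},\\ H_{i'}+\phi_{i'}(H_{i''}+\phi_{i''}\vartheta_i),&\text{otherwise},\end{cases}\qquad H_i=(1-\phi_i)E_i+\phi_iD_j+\psi_i. \tag{5}$$
Here $D_j=\sup E_i$, which depends only on the height. Let $H=H_{2N-1}$.

To expand (5), set $\iota_i=\phi_l$ if $i$ is a right child with left sibling $l$, and $\iota_i=1$ otherwise. Let $\pi_i=\iota_i\prod_l\iota_l(1-\phi_l)$, where $l$ runs over the proper ancestors of $i$. Then
$$H=\sum_i(A_i+B_i),\qquad A_i=\pi_i(D_{j(i)}\phi_i+\psi_i),\qquad B_i=\pi_i(1-\phi_i)\phi_{i'}\phi_{i''}\vartheta_i, \tag{6}$$
with $\phi_{i'}\phi_{i''}=1$ at leaves.

**The lift.** Split $x$ into blocks $x_i\in\mathbb R^{d_0}$, one per node. Choose unit vectors $e_i\in\mathbb R^{d_0}$ and put $u_i=\langle e_i,x_i\rangle/s$. Let $\Sigma$ multiply block $i$ by $m_{j(i)}$. Fix a smooth $\chi$ with $\chi(t)=t$ on $[-1,1]$ and $\chi=0$ outside $[-2,2]$. Define
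$$\begin{aligned}W(x,z)&=\frac z2\langle x,\Sigma x\rangle-s^3\sum_ir_{j(i)}\,\chi\Big(\frac z{sr_{j(i)}}\Big)(A_i+B_i)(u),\\ V_q(x,z)&=-s^3\chi(z/s)B_{\ell_q}(u),\qquad V=\sum_{q=1}^N(-1)^{q+1}V_q.\end{aligned} \tag{7}$$
Thus $h(x)=\frac12\langle x,\Sigma x\rangle-s^2H(u)$.

**Lemma 4.3.** *There is a universal $C_0\ge1$ such that the following hold for all $J,d_0\ge1$ and $\bar r\in(0,1]$, with $s=\bar r/(C_0r_J)$.*

*(i) On the unit ball, $\|\nabla^nW\|\le C_0$ and $\sum_q\|\nabla^nV_q\|\le C_0s^{3-n}$ for $0\le n\le3$.*

*(ii) If $u_{2N-1}\le2r_J$, then (4) fails.*

**The samples.** Fix $p\in(0,1]$. A sample is a vector $\xi\in\mathbb R^N$ with independent entries. On a device of type $+$, each odd entry equals $2/p$ with probability $p$ and $0$ otherwise, and the even entries are $0$. On type $-$, odd and even are exchanged. The sample losses are obtained from (3) by replacing $W\pm V$ with
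$$W+\sum_q(\xi_q-1)V_q, \tag{8}$$
whose mean is $W\pm V$. In other words, the term $B_{\ell_q}$ of $W$ is multiplied by $\xi_q$.

**Lemma 4.4.** *Let the $e_i$ be independent and uniform on the sphere, with $d_0\ge8s^{-2}\log(16N(KT+1))$. Suppose $R<N$ or $T\le N/(4p)$. Then, with probability at least $1/2$, the output of an $(R,T)$-algorithm has $\|\hat w\|>1$ or $u_{2N-1}<1/2$.*

*Proof of Theorem 3.5(b) and Corollary 3.9.* If $\rho>1$, choose $a$ slightly below $L_1$ and $b$ slightly above $\mu$. If $\rho_=>1$, choose $a=b$ slightly above $\mu$. By continuity, Lemma 4.2 applies in either case. Use it with the constant $C_0$ of Lemma 4.3.

Take the largest $J$ with $cs\ge\epsilon$. Then $s=\Theta(\epsilon)$ and $N=\Theta(\epsilon^{-2})$.

By Lemma 4.3(i) and Minkowski's inequality, the root mean squared errors of the sample gradient and Hessian are at most $Cs/\sqrt p$. Assumption 3.2 therefore holds with some $p=\Theta(\epsilon^2)$. With $p=1$, the instance is noiseless.

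By Lemmas 4.2 and 4.3(ii), every $\epsilon$-stationary point has $\|w\|\le1$ and $u_{2N-1}>2r_J$. If $R<N$ or $T\le N/(4p)$, Lemma 4.4 shows that the success probability is at most $1/2$ for some fixed choice of the $e_i$. Hence $R\ge N$ and $T>N/(4p)$. The dimension is $(2N-1)d_0+2$. □

## 5. Conclusion

Under Assumptions 3.1–3.3 and for an even number of devices, one explicit quantity decides whether strong convexity of the tasks improves the order of complexity of Federated MAML. Below the threshold, logarithmically many rounds suffice. Above it, two devices already require the rounds and queries of a general nonconvex problem.

The results concern the worst case as $\epsilon\to0$, and our constants deteriorate as $\rho\to1$. We have not determined the tight rates at $\rho=1$, the optimal dependence on $K$, or the exact threshold when training and test losses coincide.

## A. Supplementary Materials

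For one device, call $w_0=w$, $w_{t+1}=w_t-\lambda\nabla\mathcal L(w_t)$ the *orbit* of $w$. By Assumption 3.1, each step multiplies distances by a factor between $1-\lambda L_1$ and $1-\lambda\mu$. The chain rule gives
$$\nabla(f\circ g)(w)=\big(I-\lambda\nabla^2\mathcal L(w_0)\big)\cdots\big(I-\lambda\nabla^2\mathcal L(w_{M-1})\big)\nabla f(w_M). \tag{9}$$

### A.1. Proof of Lemma 4.1

Fix a device, and let $\delta_t=w_t'-w_t$ be the difference of the orbits of $w'$ and $w$. Then
$$\big\|\delta_{t+1}-(I-\lambda\nabla^2\mathcal L(w_t))\delta_t\big\|\le\tfrac{\lambda L_2}2\|\delta_t\|^2,\qquad\|\delta_t\|\le(1-\lambda L_1)^{-(M-t)}\|\delta_M\|.$$
Unrolling the first inequality and inserting the second gives
$$\|\delta_M-\nabla g(w)\delta_0\|\le\frac{\lambda L_2}2\sum_{t=0}^{M-1}\frac{(1-\lambda\mu)^{M-1-t}}{(1-\lambda L_1)^{2(M-t)}}\|\delta_M\|^2=\frac{L_2\Gamma(L_1,\mu)}2\|\delta_M\|^2 .$$
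By strong convexity of $f$,
$$f(w_M')\ge f(w_M)+\langle\nabla f(w_M),\nabla g(w)\delta_0\rangle+\tfrac12\big(\mu-L_2G'\Gamma(L_1,\mu)\big)\|\delta_M\|^2 .$$
Use $\|\delta_M\|\ge(1-\lambda L_1)^M\|\delta_0\|$ and average over the devices. □

### A.2. Proof of Theorem 3.4

**Smoothness.** The function $F$ is coercive, so it has a minimizer $w_*$, with value $F_*$. Put $\Delta=G^2/(2\mu)$ and $\underline F=\frac1K\sum_k\min f^{(k)}$. Assumption 3.3 and strong convexity give $F(0)\le\underline F+\Delta$.

Let $\mathcal S=\{F\le\underline F+2\Delta\}$. For $w\in\mathcal S$, the numbers $G_k=\|\nabla f^{(k)}(g^{(k)}(w))\|$ satisfy $\frac1K\sum_kG_k^2\le4L_1\Delta$. Each $g^{(k)}$ is $1$-Lipschitz, with an $M\lambda L_2$-Lipschitz Jacobian. Hence, for $w\in\mathcal S$ and every $w'$,
$$\|\nabla F(w')-\nabla F(w)\|\le L_F\|w'-w\|,\qquad L_F=L_1+2M\lambda L_2\sqrt{L_1\Delta}.$$
Take $\eta=1/L_F$, and let $\varepsilon_t$ be the error of the server's gradient estimate. Whenever $w^t\in\mathcal S$,
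$$F(w^{t+1})\le F(w^t)-\tfrac\eta2\|\nabla F(w^t)\|^2+\tfrac\eta2\|\varepsilon_t\|^2. \tag{10}$$

**Estimation error.** Condition on the past, fix a device, and write $n=n_t$. The root mean squared distance from $\tilde w_i$ to the exact orbit is at most $M\lambda\sigma_1/\sqrt n$.

Let $\mathcal E_i$ be the root mean squared distance from $v_i^{(k)}$ to its noiseless counterpart, whose norm is at most $G_k$. Each Hessian batch is independent of the vector it multiplies, so
$$\mathcal E_M\le\frac{(1+M\lambda L_1)\sigma_1}{\sqrt n},\qquad \mathcal E_i\le\mathcal E_{i+1}+\frac{M\lambda^2L_2\sigma_1G_k+\lambda\sigma_2(G_k+\mathcal E_{i+1})}{\sqrt n}.$$
Thus $\mathcal E_0\le C(1+G_k)/\sqrt n$. Averaging over the devices gives a constant $C_e$ with
$$\mathbb E\big[\|\varepsilon_t\|^2\mid\text{past}\big]\le C_e/n_t\qquad\text{when }w^t\in\mathcal S. \tag{11}$$

**(a)** Take $R=\lceil40\Delta/(\eta\epsilon^2)\rceil$ and $n_t=\lceil5\eta RC_e/\Delta\rceil$. By Markov's inequality, with probability at least $0.9$,
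$$\tfrac\eta2\sum_t\|\varepsilon_t\|^2\,\mathbf 1[w^t\in\mathcal S]\le\Delta .$$
On this event, (10) and induction keep all iterates in $\mathcal S$, and $\sum_{t<R}\|\nabla F(w^t)\|^2\le4\Delta/\eta\le R\epsilon^2/10$. A uniformly chosen iterate is therefore $\epsilon$-stationary with overall probability at least $0.81$.

**(b)** Choose $G'>G$ so that $\bar\mu>0$ in Lemma 4.1. Applied at $w_*$, the lemma gives $F(w)-F_*\ge\frac{\bar\mu}2\|w-w_*\|^2$. Each $\nabla f^{(k)}\circ g^{(k)}$ is $L_1$-Lipschitz. So the adapted gradients are bounded by $G'$ whenever
$$F(w)-F_*\le\Delta_0:=\min\Big\{\Delta,\ \frac{\bar\mu(G'-G)^2}{2L_1^2}\Big\}.$$
Let $\Delta_1=\max\{F(0)-F_*,\Delta_0\}\le\Delta$. The bound $G'$ holds on $\{F-F_*\le\Delta_1\}\subseteq\mathcal S$. On this set, Lemma 4.1 yields $\|\nabla F\|^2\ge2\bar\mu(F-F_*)$.

Put $q=1-\eta\bar\mu/2$ and $n_t=\lceil C'q^{-(R+t)/2}\rceil$. By (11), the probability that some $t<R$ has both $w^t\in\mathcal S$ and $\|\varepsilon_t\|^2>\bar\mu\Delta_0q^t$ is at most
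$$\frac{C_e}{C'\bar\mu\Delta_0}\sum_{t<R}q^{(R-t)/2},$$
which is at most $0.1$ for a large constant $C'$. Outside this event, (10) gives $F(w^t)-F_*\le\Delta_1q^t$ by induction.

Take the least $R$ with $2L_F\Delta q^R\le\epsilon^2$. Then $\|\nabla F(w^R)\|^2\le2L_F(F(w^R)-F_*)\le\epsilon^2$. Also $R=O(\log(1/\epsilon))$ and $\sum_tn_t=O(q^{-R})=O(\epsilon^{-2})$.

**(c)** We use the median trick (Nemirovski and Yudin, 1983). In each round, form $O(\log(1/\epsilon))$ independent estimates with batch size $O(\epsilon^{-2})$. By (11), each has error at most $\epsilon/12$ with probability at least $0.9$. Select one that is within $\epsilon/6$ of more than half of them.

By Hoeffding's inequality, with probability at least $0.9$ the selected estimate has error at most $\epsilon/4$ in each of $O(1/\epsilon)$ rounds, as long as the iterates remain in $\mathcal S$. Stop when its norm is at most $3\epsilon/4$. The current iterate is then $\epsilon$-stationary.

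Before stopping, $\|\nabla F(w^t)\|\ge\epsilon/2\ge2\|\varepsilon_t\|$. By (10), $F$ decreases by at least $\frac{3\eta}8\|\nabla F(w^t)\|^2$, so the iterates stay in $\{F\le F(0)\}$. By Assumptions 3.1 and 3.3, this set has diameter at most $D=2G/(\mu(1-\lambda L_1)^M)$.

Lemma 4.1 with $\bar\mu=0$ gives $F(w^t)-F_*\le D\|\nabla F(w^t)\|$, and hence $F(w^t)-F_*=O(1/t)$. After $O(1/\epsilon)$ rounds the gap is at most $\epsilon$. Each further round lowers it by at least $3\eta\epsilon^2/32$, so the method stops within $O(1/\epsilon)$ rounds. □

### A.3. Proof of Lemma 4.2

We fix $y_*,z_*,L',\nu,S,\tau,\delta,\beta$ in this order. Constants $C$ may depend on $C_0$ and on quantities already fixed, but not on $s$. The base losses and the cutoff will be fixed smooth functions of $(\|x\|^2,y,z)$, so their derivative bounds are dimension-free.

We use two perturbation estimates. Consider two pairs of losses that satisfy Assumption 3.1 and have bounded gradients at the origin. Suppose their differences have derivatives of orders $0,1,2$ bounded by $\omega\le1$. Their orbits then differ by at most $M\lambda\omega$. Comparing the factors in (9) and in its derivative gives:

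- **(P1)** The values and gradients of $f\circ g$ differ by at most $C\omega(1+\|w\|)$.
- **(P2)** Suppose also that the third derivatives differ by at most $\omega$, and that one pair has bounded fourth derivatives. Then the Hessians of $f\circ g$ differ by at most $C\omega$ on the unit ball, where $C$ depends on that bound.

**Step 1: Quadratic losses.** Put $\alpha=1-\lambda a$ and $\gamma=1-\lambda b$. By hypothesis, we can choose $y_*,z_*>0$ and $0<L'<L_2$ such that, with $G_0=b\gamma^My_*$,
$$L'G_0\,\Gamma(a,b)=b,\qquad b\gamma^M\|(y_*,z_*)\|<G. \tag{12}$$
Let
$$Q_a(w)=\tfrac a2\|x\|^2+\tfrac b2(y+y_*)^2+\tfrac b2(z+z_*)^2,$$
and let $Q_b$ be the same function with $a$ replaced by $b$. Under $Q_a$, the orbit of the origin is
$$\bar w_t=(0,\bar y_t,\bar z_t)=-(1-\gamma^t)(0,y_*,z_*).$$
Choose $0<c_y\le1/2$ so that $\bar y_0,\dots,\bar y_M$ are at least $4c_y$ apart. Let $\zeta_0$ be smooth, equal to $1$ on $[-c_y,c_y]$, and zero outside $(-2c_y,2c_y)$. Set $\zeta(w)=\zeta_0(\|w\|)$.

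A pair of functions $(\Pi_+,\Pi_-)$ defines an instance. Type $+$ has training loss $Q_a+\Pi_+$ and test loss $Q_b+\Pi_+$. Type $-$ has the corresponding losses with $\Pi_-$, composed with $\mathsf R$. We always describe orbits for the unreflected losses.

Write $v=(y,z)$. If $\Pi_+=\Pi_-$, the objective is even in $v$. For $\Pi_\pm=0$ it is
$$F^Q(w)=F^Q(0)+\tfrac b2\big(\alpha^{2M}\|x\|^2+\gamma^{2M}\|v\|^2\big).$$

**Step 2: An extremal cubic.** The Hessian of $\frac16(3y\|x\|^2-y^3)$ is $\begin{pmatrix}yI&x\\x^\top&-y\end{pmatrix}$, whose norm is $\|(x,y)\|$. Its third derivative therefore has norm $1$. We cut it off slowly, so that this norm barely increases.

Let $\theta_0$ be smooth and nonincreasing, with $\theta_0(0)=1$, $\theta_0'(0)<0$, and $\theta_0=0$ on $[1,\infty)$. For $\nu\in(0,1)$, put $\theta(X)=\theta_0(\nu\log(1+X))$ and
$$P(x,y)=\tfrac{L'}6\,\theta(\|x\|^2+y^2)\,(3y\|x\|^2-y^3).$$
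We have $|X^n\theta^{(n)}(X)|\le C\nu$ for $n=1,2,3$. The product rule gives $\|\nabla^3P\|\le L'+C\nu$ and $\partial_y^3P\le C\nu$. Fix $\nu$ so small that $\sup\|\nabla^3P\|<L_2$ and
$$\lambda G_0M\sup\partial_y^3P\le\tfrac14b\gamma^{2M}. \tag{13}$$
The function $P$ has compact support. Choose $C_1$ so that $C_1-1$ bounds its derivatives of orders $0,1,2$.

**Step 3: Localization.** Call $\Pi$ *$\tau$-small* if its derivatives of orders $0,1,2$ are bounded by $C_1\tau$ and $\|\nabla^3\Pi\|\le L_2$. We claim there is an $S$ such that, for all small $\tau$, every $\tau$-small pair has the following properties, where $\mathcal C=\{\|w\|\le S\tau\}$.

1. Assumptions 3.1 and 3.3 hold.
2. $\|\nabla F\|\ge\tau$ outside $\mathcal C$.
3. Orbits starting in $\mathcal C$ satisfy $\|w_t-\bar w_t\|<c_y$ for $0\le t\le M$.

Assumption 3.1 follows from $\mu<b\le a<L_1$. By (P1), $F$ and $\nabla F$ differ from $F^Q$ and $\nabla F^Q$ by at most $C\tau(1+\|w\|)$. Since $\|\nabla F^Q(w)\|\ge b\alpha^{2M}\|w\|$, property 2 holds for large $S$.

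The same comparison shows that $F(w)\le F(0)$ implies $\|w\|\le C\sqrt\tau$. The adapted test gradients at such a point have norm at most $b\gamma^M\|(y_*,z_*)\|+C\sqrt\tau$, which is below $G$ by (12). Finally, orbits from $\mathcal C$ satisfy $\|w_t-\bar w_t\|\le(S+M\lambda C_1)\tau$. This proves the claim.

**Step 4: Cancelling the curvature.** Define
$$\Pi_1(w)=\tau^3\sum_{t=0}^{M-1}P\Big(\frac x\tau,\frac{y-\bar y_t}\tau\Big).$$
For small $\tau$, the $t$-th term is supported in $|y-\bar y_t|<c_y$. Thus $\Pi_1$ is $\tau$-small, with slack in every bound. Let $F^1$ be the objective for $\Pi_\pm=\Pi_1$.

Write the $(x,y)$-part of an orbit from $\mathcal C$ as $(\tau x_t',\bar y_t+\tau y_t')$, starting from $(x_0',y_0')=(x',y')$. By property 3,
$$(x'_{t+1},y'_{t+1})=(\alpha x_t',\gamma y_t')-\lambda\tau\nabla P(x_t',y_t'). \tag{14}$$
In particular, $y_M'=\gamma^My'-\lambda\tau\sum_{t<M}\gamma^{M-1-t}\partial_yP(x_t',y_t')$. Substitute this into the linear term of $Q_b(w_M)$. The terms linear in $v$ cancel between the two types. Hence, on $\mathcal C$,
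$$F^1(w)=\text{const}+\tfrac b2\gamma^{2M}z^2+\tfrac{\tau^2}2\big(\Phi_\tau(x',y')+\Phi_\tau(x',-y')\big),$$
where
$$\Phi_\tau(x',y')=\tfrac b2\big(\|x_M'\|^2+y_M'^2\big)-\lambda G_0\sum_{t<M}\gamma^{M-1-t}\partial_yP(x_t',y_t').$$

By (14), $x_t'$ is a scalar multiple of $x'$. That scalar, $y_t'$ and $\Phi_\tau$ are smooth functions of $(X,y',\tau)$, where $X=\|x'\|^2$. They are smooth also at $\tau=0$, and they do not depend on the dimension.

At $\tau=0$ we have $x_t'=\alpha^tx'$ and $y_t'=\gamma^ty'$, so (13) gives $\partial_{y'}^2\Phi_0\ge\frac34b\gamma^{2M}$. Write $\Phi_\tau(x',0)=k_\tau(X)$ and $c_t=\lambda L'G_0\gamma^{M-1-t}\alpha^{2t}$. By (12), $\sum_{t<M}c_t=b\alpha^{2M}$. Therefore
$$k_0(X)=\tfrac12\sum_{t<M}c_t\,X\big(1-\theta(\alpha^{2t}X)\big).$$
It follows that $k_0'(0)=0$, $k_0''(0)>0$, and $k_0'(X)>0$ for $X>0$.

Since $\nabla P=O(\|(x,y)\|^2)$, the quadratic Taylor term of $\Phi_\tau$ at the origin does not depend on $\tau$. So $k_\tau'(0)=0$ for every $\tau$. By uniform convergence of derivatives on compact sets, we can now fix $\tau$ so small that:

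- $\nabla_v^2F^1\succeq\frac12b\gamma^{2M}I$ on $\mathcal C$;
- $k_\tau'\ge0$ on $[0,S^2]$, using $k_\tau''>0$ near $0$ and $k_0'>0$ away from $0$;
- for $y'=0$, $\|x_M'\|^2$ has a positive derivative in $X$ on $[0,S^2]$.

**Step 5: A flat disc.** By Step 4, on $\mathcal C\cap\{v=0\}$ we can write $F^1(x,0)=k(\|x_M\|^2)$, where $k$ is smooth, $k'\ge0$ and $k'(0)=0$. For small $\delta>0$, define
$$\Omega(X)=\int_X^\infty k'(t)\big(1-\phi(t/\delta)\big)\,dt,\qquad\Pi_2(w)=\Omega(\|x\|^2)\,\zeta_0(y-\bar y_M),$$
where the integrand is zero for $t\ge2\delta$. Since $k'(0)=0$, we have $|\Omega^{(n)}|\le C\delta^{2-n}$ for $n\le3$. All derivatives of $\Pi_2$ up to order three are therefore $O(\sqrt\delta)$.

Set $\mathcal L^0=Q_a+\Pi_1+\Pi_2$ and $f^0=Q_b+\Pi_1+\Pi_2$, and let $F^0$ be the resulting objective. Fix $\delta$ so small that $\Pi_1+\Pi_2$ is $\tau$-small with slack and, by (P2), $\nabla_v^2F^0\succeq\frac14b\gamma^{2M}I$ on $\mathcal C$.

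By property 3, orbits from $\mathcal C$ meet the support of $\Pi_2$ only at their endpoint. Hence $F^0(x,0)=(k+\Omega)(\|x_M\|^2)$, and $(k+\Omega)'(X)=k'(X)\phi(X/\delta)$. So there is $\bar r\in(0,1]$ such that, for $(x,0)\in\mathcal C$,
$$\nabla_xF^0(x,0)=\kappa_0(x)\,x,\qquad\kappa_0\ge0,\qquad\kappa_0(x)=0\text{ if }\|x\|\le\bar r. \tag{15}$$

**Step 6: Adding $W$ and $V$.** Instance (3) has $\Pi_\pm=\Pi_1+\Pi_2-\beta\zeta(W\pm V)$. This pair is $\tau$-small for small $\beta$, so Step 3 applies. By (P2), $\|\nabla^2F-\nabla^2F^0\|\le C\beta$ on $\mathcal C$. Since $F^0$ is smooth and even in $v$, for small $\beta$ we obtain
$$\nabla_v^2F\succeq\tfrac18b\gamma^{2M}I,\qquad\|\nabla_v\nabla_xF(x,v)\|\le C(\beta+\|v\|)\qquad\text{on }\mathcal C. \tag{16}$$
With $V$ removed, the objective would be even in $v$. So (P1) gives $\|\nabla_vF(x,0)\|\le C\beta s$ on $\mathcal C$.

Suppose $\|\nabla F(x,v)\|\le cs$, where $c\le\min\{\tau/2,\beta\}$. By property 2, the point lies in $\mathcal C$, and hence in the unit ball. The first bound in (16) gives $\|v\|\le C\beta s$. The second then gives
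$$\|\nabla_xF(x,0)\|\le cs+C\beta^2s. \tag{17}$$

We can compute $F(x,0)$ exactly. Put $\tilde h=\partial_zV(\cdot,0)$. At $(x,0)\in\mathcal C$, the gradient of $\zeta(W\pm V)$ is $(0,0,h\pm\tilde h)$. The later orbit points lie outside the support of $\zeta$, and $\Pi_1,\Pi_2$ do not depend on $z$. So only the $z$-coordinate of the orbit changes, and
$$F(x,0)=F^0(x,0)+\tfrac b2\gamma^{2M-2}\Big[(\gamma z_*+\lambda\beta h)^2+\lambda^2\beta^2\tilde h^2-\gamma^2z_*^2\Big].$$
Differentiate, using (15) and $\|\tilde h\nabla\tilde h\|\le C_0^2s^3$:
$$\nabla_xF(x,0)=\kappa_0x+\Xi\,\nabla h+O(\beta^2s^3),\qquad\Xi=b\lambda\beta\gamma^{2M-2}(\gamma z_*+\lambda\beta h).$$
Since $|h|\le C_0$, for small $\beta$ we have $\Xi\ge c'\beta$, where $c'=\frac12b\lambda\gamma^{2M-1}z_*$. With $\kappa=\kappa_0/\Xi$, (17) becomes
$$c'\beta\,\|\kappa x+\nabla h(x)\|\le cs+C\beta^2s .$$
Choose $\beta$ with $C\beta<c'/2$, and then $c=\min\{\tau/2,\beta,c'\beta/2\}$. This proves (4). □

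### A.4. Proof of Lemma 4.3

All constants in this subsection are universal. We use $\sum_jm_j\le C$, $m_jr_j\ge1$, and $r_J\min_jm_j\ge1$.

**Size and monotonicity.** We have $H_i=D_j-(1-\phi_i)(D_j-E_i)+\psi_i$. By induction, $E_i$, $H_i$ and $H_i-\psi_i$ are nonnegative and nondecreasing in every coordinate. Also $D_0\le C$ and $D_j\le2D_{j-1}+C(m_{j-1}+m_j)2^j$. Dividing by $2^j$ and summing gives $D_j\le Cr_j^2$.

**Derivatives by height.** For heights $j_1,\dots,j_n$, let $[Q]_{j_1\dots j_n}$ be the sum of $|\partial_{l_1}\cdots\partial_{l_n}Q(u)|$ over nodes $l_1,\dots,l_n$ of these heights. We claim that, for $0\le n\le3$,
$$\sum_{i:\,j(i)=j}\big([A_i]_{j_1\dots j_n}+[B_i]_{j_1\dots j_n}\big)\le\frac{Cr_j^2}{r_{j_1}\cdots r_{j_n}}, \tag{18}$$
and that the left side vanishes if one of $j_1,\dots,j_n$ is below $j-1$.

By (6), each of $A_i,B_i$ has one factor $\iota_l(1-\phi_l)$ for every proper ancestor $l$. This factor involves at most two coordinates, both of the height of $l$. The remaining factor involves at most four coordinates, of heights $j$ and $j-1$, and its partial derivatives of order $n$ are at most $Cr_j^{2-n}$.

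Sum over the tree from height $j$ upward. The factors of two siblings $l',l''$ add up to $1-\phi_{l'}\phi_{l''}\le1$. So a height $j'>j$ that is not differentiated contributes a factor at most $1$. A height that is differentiated $n'\ge1$ times contributes at most $Cr_{j'}^{-n'}$. At most three heights are differentiated, which proves (18).

Put $\mathcal H_j=\sum_{j(i)=j}(A_i+B_i)$. Summing (18) over heights gives
$$\|\nabla^n\mathcal H_j\|\le Cr_j^{2-n},\qquad\sum_q\|\nabla^nB_{\ell_q}\|\le C,\qquad\sum_{l:\,j(l)=j}|\partial_lH|\le Cr_j. \tag{19}$$
For a unit vector $\mathbf v$, let $a_j=\max_{j(l)=j}|\mathbf v_l|$, so that $\sum_ja_j^2\le1$. By (18) and Young's convolution inequality,
$$\sum_j\big|\nabla^2\mathcal H_j[\mathbf v,\mathbf v]\big|\le C\sum_j\Big(\sum_{j'\ge j-1}2^{(j-j')/2}a_{j'}\Big)^2\le C. \tag{20}$$

**Proof of (i).** Let $\Lambda(u,t)=\sum_jr_j\chi(t/r_j)\mathcal H_j(u)$. Its third derivatives are bounded as follows.

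- For $\nabla_u^3\Lambda$, use $|r_j\chi(t/r_j)|\le C|t|\,\mathbf 1[r_j\ge|t|/2]$. By (19), the norm is at most $C\sum_{r_j\ge|t|/2}|t|/r_j\le C$.
- For $\partial_t\nabla_u^2\Lambda$, use $|\chi'|\le C$ and (20).
- For $\partial_t^2\nabla_u\Lambda$ and $\partial_t^3\Lambda$, only heights with $r_j\le|t|\le2r_j$ contribute. There are at most three, and each contributes at most $C$ by (19).

For $n\le2$, (19) gives $\|\nabla^n\Lambda\|\le C\sum_jr_j^{3-n}\le Cr_J^{3-n}$.

Now $W=\frac z2\langle x,\Sigma x\rangle-s^3\Lambda(u,z/s)$. The linear map $x\mapsto su$ has norm $1$, and we have $\|\Sigma\|\le1$ and $sr_J\le1$. This gives the bounds on $W$. The bounds on the $V_q$ follow from the middle inequality in (19).

**Proof of (ii).** We first prove the following by induction on the height $j$ of $i$:

> If $u_i\le2r_j$, then some node $l$ in the subtree of $i$ has $\partial_lH_i-m_{j(l)}u_l\ge1$.

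If $u_i\le-r_j$, take $l=i$ and use $\partial_iH_i\ge0$. If $r_j\le u_i\le2r_j$, take $l=i$ and use $\partial_iH_i\ge\partial_i\psi_i\ge3m_jr_j$.

Otherwise $|u_i|<r_j$, so $H_i=E_i+\psi_i$ near $u$. There are three cases.

- If $i$ is internal and $u_{i'}\le2r_{j-1}$, apply the induction hypothesis to $i'$ and use $\partial_lE_i\ge\partial_lH_{i'}$.
- If $i$ is internal and $u_{i'}>2r_{j-1}\ge u_{i''}$, then $\phi_{i'}=1$. Apply the hypothesis to $i''$ in the same way.
- Otherwise $i$ is a leaf or $\phi_{i'}=\phi_{i''}=1$. Then $\partial_iE_i=\partial_i\vartheta_i\ge2m_jr_j$, and $l=i$ works.

At the root, the claim gives a node $l$ with $\langle e_l,\nabla_{x_l}h\rangle=s(m_{j(l)}u_l-\partial_lH)\le-s$. This rules out (4) when $\|x\|\le\bar r$.

Now let $\|x\|>\bar r=C_0sr_J$ and $\kappa\ge0$. Write $\nabla h=\Sigma x-\mathbf g$, where $\mathbf g$ has blocks $s\,\partial_lH\,e_l$. By (19),
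$$\|(\Sigma+\kappa I)^{-1}\mathbf g\|\le Cs\sum_j\frac{r_j}{m_j}\le Cs\sum_j2^{j/2}2^{(J-j)/4}\le C'sr_J .$$
If $C_0\ge C'+1$, then
$$\|\kappa x+\nabla h\|\ge\min_jm_j\,\big(\|x\|-C'sr_J\big)\ge s\,r_J\min_jm_j\ge s .$$
So (4) fails here too. □

### A.5. Proof of Lemma 4.4

For $i>1$, the term $B_i$ contains the factor $\phi_{i-1}$. Indeed, if $i$ is internal, then $i-1$ is its right child. If $i$ is a leaf, then $i-1$ is the left sibling of $i$ or of one of its ancestors, so $\phi_{i-1}$ is a factor of $\pi_i$.

**An idealized run.** Give each device a *stage* in $\{1,\dots,N+1\}$, initially $1$, and set $\ell_{N+1}=2N$. Answer a query at stage $q$ with $\phi_l$ and $\psi_l$ replaced by zero for all $l\ge\ell_q$. If $q\le N$ and the queried sample has $\xi_q\ne0$, the device then moves to stage $q+1$. At the end of each round, all devices move to the largest current stage.

The replacement removes every $B_i$ with $i>\ell_q$. An answer at stage $q$ therefore involves only the entries $\xi_1,\dots,\xi_q$ of the sample, the directions $e_i$ with $i<\ell_q$, and, if $\xi_q\ne0$, the direction $e_{\ell_q}$.

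**The final stage.** A device that moves from stage $q$ to $q+1\le N$ by its own query has $\xi_{q+1}=0$ in all its samples, by parity. So the largest stage grows by at most one per round. If $R<N$, the final stage is at most $N$.

Next, list the queries round by round, and device by device within each round. While the largest stage is $q$, every entry $\xi_q$ examined so far is zero. Condition on the seed, the directions and all examined entries. The next query then raises the largest stage with probability at most $p$, whether its sample is old or new.

The expected number of increases is thus at most $pT$. If $T\le N/(4p)$, the final stage is at most $N$ with probability at least $3/4$.

**Comparison with the true run.** Call a query at stage $q$ *lucky* if its point has $\|w\|\le1$ and $u_l\ge1/2$ for some $l\ge\ell_q$. Define a lucky output in the same way, using the final stage.

Fix a node $l$, a device and an index $t$. Consider the event that this device makes a $t$-th query, at a stage $q$ with $\ell_q\le l$. On this event, no answer available to the device has involved $e_l$. Changing $e_l$ therefore changes neither the event nor the query point on it.

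For a uniform unit vector $e\in\mathbb R^{d_0}$ and a fixed $x$ with $\|x\|\le1$, the spherical cap bound (Ball, 1997) gives
$$\Pr\big(\langle e,x\rangle\ge s/2\big)\le e^{-d_0s^2/8}.$$
The same reasoning applies to the output. By a union bound, the probability that anything is lucky in the idealized run is at most $2N(KT+1)e^{-d_0s^2/8}\le1/8$.

If a query is not lucky, its idealized answer is the true one. Either $\zeta$ vanishes near the query point, or all the replaced functions do. So, with probability at least $1-\frac14-\frac18>\frac12$, the two runs coincide, the final stage is at most $N$, and the output is not lucky. Since $2N-1\ge\ell_N$, this proves the lemma. □

### A.6. Proof of Theorem 3.5(a)

Take $d=1$, $\gamma_0=(1-\lambda\mu)^M$ and $m=2\epsilon/\gamma_0$. Give every device the noiseless training loss $\frac\mu2w^2$ and the sample test loss $\frac\mu2w^2-\xi w$, where $\xi\sim\mathcal N(\pm m,\sigma_1^2)$ with a common unknown sign. Assumptions 3.1–3.3 hold once $m\le G$.

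Here $F'(w)=\mu\gamma_0^2w\mp2\epsilon$, so no point is $\epsilon$-stationary for both signs. Accuracy $\epsilon$ therefore forces the two transcript distributions to have total variation distance at least $1/3$. Their Kullback–Leibler divergence is at most $2Tm^2/\sigma_1^2$. Pinsker's inequality gives $T\ge\sigma_1^2/(9m^2)=\Omega(\epsilon^{-2})$. □
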